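\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\al}{{\bm\alpha}}
\newcommand{\be}{{\bm\beta}}
\newcommand{\ga}{{\bm\gamma}}
\newcommand{\la}{{\bm\lambda}}
\newcommand{\one}{\mathbf{1}}

\title{Exact leverage score sampling beyond Kronecker lower subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rows of a column subset of a $D$-fold Kronecker product can be drawn from the exact
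leverage score distribution in $\Oh(D)$ operations when the column indices form a lower set.
For a general set of $N$ columns, the best published exact sampler we know of spends order
$DN^2$ operations per row. We show how far the lower set hypothesis can be relaxed.
Call an index set \emph{box-ample} if it has as many elements as there are shapes of boxes
inside it. For such sets every leverage score is the volume of a union of boxes determined by
the individual factors, and a coordinate-by-coordinate algorithm samples exactly in at most
$\Oh(DN)$ operations. For every other index set both statements fail for some factors, and no
two-step sampler of the known type exists. The cost remains $\Oh(D)$ on the subclass of
peelable sets, which can be exponentially smaller than any permuted lower set containing them.
Finally, an \emph{arbitrary} index set that is $h$ elements short of a peelable set can be
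sampled exactly in $\Oh(D(1+h\log^2(N+h)))$ expected operations per row.
\end{abstract}

\noindent\textbf{Keywords:} Leverage score sampling, Kronecker product, Least squares,
Lower sets, Ample sets

\section{Introduction}

Consider the overdetermined least squares problem
\begin{equation}
  \min_{\bm x\in\R^N}\|\bm A\bm x-\bm b\|_2,\qquad \bm A\in\R^{M\times N},\quad \bm b\in\R^M,
\end{equation}
in a setting where $M$ is so large that only a few rows of $\bm A$ and entries of $\bm b$ can
be examined. If one draws $\Oh(N\log N+N/\epsilon)$ rows with probabilities proportional to
the leverage scores of $\bm A$ and solves the reweighted problem on those rows, then with
constant probability the residual is within a factor $1+\epsilon$ of the minimum
\cite{DMM,LK}. The difficulty is to draw from this distribution without factorizing $\bm A$.
One must either settle for approximate scores or use the structure of the matrix.

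We study exact sampling when $\bm A$ consists of the columns of
$\bm A^{(1)}\otimes\cdots\otimes\bm A^{(D)}$ indexed by a set $\J$ of multi-indices. Such
matrices arise in approximation from tensor product dictionaries. Malik, Xu, Cheng, Becker,
Doostan and Narayan \cite[Theorem~3.2]{MXCBDN} proved that when $\J$ is a lower set, two steps
produce an exact sample: choose $\al\in\J$ uniformly, and then choose the $D$ components of
the row index independently, each from a distribution computed from one factor. They asked for
extensions to more general or approximate structures, and for a way to find the permutations
that turn a given set into a lower set. This paper addresses these questions.

\subsection{Contributions}

Our results hold for all factor matrices of full column rank. No bound depends on a condition
number.
\begin{itemize}
\item We extend the two-step sampler, at the same $\Oh(D)$ cost per row, to \emph{peelable}
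sets. These are exactly the sets that can be ordered so that the QR decomposition always
returns Kronecker vectors (Theorem~\ref{thm:peel}).
\item Our main result (Theorem~\ref{thm:main}) gives a formula for the leverage scores and an
exact sampler on the strictly larger class of \emph{box-ample} sets. The class is sharp:
outside it the formula and the sampler fail, and so does every two-step sampler.
\item We give an exact sampler for \emph{every} index set. Its cost per row is linear in the
number $h$ of elements missing from a peelable superset, such as the lower closure, and only
polylogarithmic in $N$ (Theorem~\ref{thm:holes}). This appears to be new even for a lower set
with one element removed.
\item Box-ample sets can be recognized in polynomial time. For a class containing all permuted
lower sets, the required ordering can be found in $\Oh(D^2N)$ operations
(Proposition~\ref{prop:find}).
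\end{itemize}
Table~\ref{tab} summarizes the costs after preprocessing.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Index set & Previous cost per row & This paper\\
\midrule
lower, up to permutations & $\Oh(D)$ \cite{MXCBDN} & $\Oh(D)$\\
peelable & $\widetilde\Oh(DN^2)$ \cite{BMMGBD} & $\Oh(D)$\\
box-ample, with $\kappa\le N$ maximal boxes & $\widetilde\Oh(DN^2)$ \cite{BMMGBD} & $\Oh(D\kappa)$\\
arbitrary, $h$ elements short of peelable & $\widetilde\Oh(DN^2)$ \cite{BMMGBD}
  & $\Oh(D(1+h\log^2(N+h)))$\\
\bottomrule
\end{tabular}
\caption{Cost of one exact sample. The last entry is an expected cost, and $\widetilde\Oh$
hides a logarithm.}
\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Full products and lower subsets}
The leverage distribution of a full Kronecker product is a product distribution, which is the
basis of the regression algorithms in \cite{DJSSW,FFG}. For downward closed polynomial spaces
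under product measures, sampling methods appear in \cite{CM,HNTW}; the latter already uses a
uniform mixture of product densities. The version for general factor matrices in
\cite{MXCBDN} is the closest predecessor of this paper.

\paragraph{General column subsets}
Every column subset of a Kronecker product is a Khatri--Rao product of matrices with repeated
columns. Building on \cite{Malik}, Bharadwaj et al.\ \cite[Theorem~1.1]{BMMGBD} draw $K$ exact
samples from such a product in $\Oh(DN^3+KN^2\sum_d\log\max(M_d,N))$ operations, after
$\Oh(N^2\sum_dM_d)$ preprocessing, where $M_d$ is the height of the $d$th factor. Woodruff and
Zandieh \cite{WZ} sample from approximate ridge leverage scores.

\paragraph{Ample sets and monomial ideals}
The combinatorial classes used here have a history outside numerical analysis. When each factor
has two columns, box-ample sets are the lopsided, extremal or ample sets of
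\cite{Lawrence,BR,BCDK}; see \cite[Theorem~3.1]{CCMW}. Our Lemma~\ref{lem:vol} adapts the
compression arguments of that theory. Chepoi and Maat \cite{ChM} develop notions of ampleness
in general Cartesian products. Our peeling condition is the linear quotients condition
\cite{HT} for the monomials $\prod_d x_{d,\alpha_d}$, and in the binary case it is a corner
peeling \cite{CCMW}. Ideals generated by such monomials and having a linear resolution are
studied in \cite{AFL,FGM}, and our description of the maximal boxes parallels
\cite[Section~6]{FGM}. For more than two columns per factor, we neither use nor prove an
equivalence between box-ampleness and these notions. To our knowledge, the connection with
leverage scores is new.

\paragraph{Other ingredients}
Writing a projector as a signed sum of projectors onto full tensor product spaces is the
combination technique, whose exactness is classically deduced from commutativity of the
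projectors \cite{HGC}. Ours do not commute in general. Integrating monotone set functions
through their level sets is Choquet's device; compare the Fubini theorem in \cite{Ghirardato}.
The proof of Theorem~\ref{thm:holes} uses the wavelet-like bases of \cite{ABCR}, with general
linear constraints in place of vanishing moments. It also applies recursively a rejection step
for linear combinations that is familiar from \cite{Tang}.

\section{Preliminaries}

\subsection{Leverage Score Sampling}

\begin{definition}[Leverage Score]
Let $\bm P$ be the orthogonal projector onto the range of a matrix $\bm A$ of rank $N$. The
leverage score of row $m$ is $\tau_m(\bm A)=\bm P_{mm}$. The leverage distribution assigns
probability $\tau_m(\bm A)/N$ to row $m$.
\end{definition}

If $\bm q_1,\dots,\bm q_N$ is an orthonormal basis of the range, then
\begin{equation}\label{eq:mixture}
  \frac{\tau_m(\bm A)}{N}=\frac1N\sum_{k=1}^N \bm q_k(m)^2 .
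\end{equation}
It therefore suffices to choose $k$ uniformly and sample from the squared entries of $\bm q_k$.

We count exact real operations and uniform random draws at unit cost. A distribution on $n$
points can then be sampled in $\Oh(1)$ operations from an alias table built in $\Oh(n)$
operations \cite{Vose}.

\subsection{Kronecker Product Structure and Classes of Column Subsets}

Write $[n]=\{1,\dots,n\}$. Throughout, the factors $\bm A^{(d)}\in\R^{M_d\times N_d}$,
$d\in[D]$, have full column rank, and their columns are $\bm a^{(d)}_i$. Let
$\J\subseteq\prod_d[N_d]$ be nonempty and let $N=|\J|$. The matrix $\bm A_\J$ has the linearly
independent columns $\bm a_\al=\bigotimes_d\bm a^{(d)}_{\alpha_d}$, $\al\in\J$, and its rows
are indexed by $\bm m\in\prod_d[M_d]$. Its range is $V_\J$, with orthogonal projector
$\bm P_\J$. In cost estimates we assume that unused columns of the factors have been discarded.

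We write $\al_{-d}$ for $\al$ with entry $d$ deleted, and $\al[d\to i]$ for $\al$ with entry
$d$ replaced by $i$. The \emph{$d$-fibers} of $\J$ are the sets $\{i:\al[d\to i]\in\J\}$. The
\emph{$d$-slices} are the sets $\J_{d,i}=\{\al_{-d}:\al\in\J,\ \alpha_d=i\}$. The set $\J$ is
\emph{lower} if $\J_{d,1}\supseteq\J_{d,2}\supseteq\cdots$ for every $d$.

For $S\subseteq[N_d]$, let $\bm P^{(d)}_S$ be the orthogonal projector onto
$\operatorname{span}\{\bm a^{(d)}_i:i\in S\}$, and put
\begin{equation}
  t_d(m,S)=\big(\bm P^{(d)}_S\big)_{mm}.
\end{equation}
This is a leverage score of a submatrix of one factor. It is nondecreasing in $S$, and
$\sum_mt_d(m,S)=|S|$.

A \emph{box} is a product $B=B_1\times\cdots\times B_D$ of nonempty sets
$B_d\subseteq[N_d]$, called its \emph{sides}. The sides need not be intervals. Note that
$\bm P_B=\bigotimes_d\bm P^{(d)}_{B_d}$.

\begin{definition}[Box-Ample Subset]
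The \emph{shape} of a box $B$ is $(|B_1|,\dots,|B_D|)$. Let $\Lambda(\J)$ be the set of shapes
of the boxes contained in $\J$. We call $\J$ \emph{box-ample} if $|\Lambda(\J)|=|\J|$.
\end{definition}

The set $\Lambda(\J)$ is lower, and Lemma~\ref{lem:vol} shows that $|\Lambda(\J)|\le|\J|$ for
all $\J$. A lower set contains the box $\prod_d[\alpha_d]$ for each of its elements $\al$. It
thus equals its own shape set and is box-ample.

\begin{definition}[Peelable Subset]
Given a total order $\prec$ on $\J$, put
\[
  C_d(\al)=\{i:\ \al[d\to i]\in\J\text{ and }\al[d\to i]\prec\al\}.
\]
The order is a \emph{peeling} if, whenever $\be\prec\al$, there is a $d$ with
$\beta_d\in C_d(\al)$. A set that has a peeling is \emph{peelable}.
\end{definition}

The lexicographic order is a peeling of any lower set, with $C_d(\al)=[\alpha_d-1]$. The next
class lies between the permuted lower sets and the peelable sets.

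\begin{definition}[Nested Subset]
A singleton is \emph{nested}. A larger set $\J$ is nested if there is a coordinate $d$, not
constant on $\J$, such that the $d$-slices form a chain under inclusion and each nonempty set
$\{\al\in\J:\alpha_d=i\}$ is nested.
\end{definition}

Finally, we isolate the form of the algorithm in \cite{MXCBDN}.

\begin{definition}[Two-Step Sampler]
A \emph{two-step sampler} for $\J$ first draws a random variable $Z$ whose law depends only on
$\J$. It then draws $I^{(1)},\dots,I^{(D)}$ independently given $Z$, where the conditional law
of $I^{(d)}$ depends on the factors only through $\bm A^{(d)}$. The sampler is \emph{exact} if
$\bm I=(I^{(1)},\dots,I^{(D)})$ has the leverage distribution of $\bm A_\J$ for all factors.
\end{definition}

\section{Our Contribution: Exact Leverage Score Sampling Beyond Lower Subsets}

We state the algorithms and their guarantees first. All proofs are in
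Section~\ref{sec:proofs}.

\subsection{Sampling Algorithms}

For a lower set, each factor is orthogonalized once, in a fixed order. Our first step is to
let this order depend on the fiber. Given an order on $\J$, define
\begin{equation}\label{eq:q}
  \bm q^{(d)}_\al=\frac{\bm a^{(d)}_{\alpha_d}-\bm P^{(d)}_{C_d(\al)}\bm a^{(d)}_{\alpha_d}}
  {\big\|\bm a^{(d)}_{\alpha_d}-\bm P^{(d)}_{C_d(\al)}\bm a^{(d)}_{\alpha_d}\big\|_2},
  \qquad \bm q_\al=\bigotimes_{d=1}^D\bm q^{(d)}_\al .
\end{equation}
Listing a $d$-fiber in the given order produces a word over $[N_d]$. Let $L_d\le N$ be the
number of distinct nonempty prefixes of these words.

\begin{theorem}[Two-Step Sampling on Peelable Subsets]\label{thm:peel}
An order on $\J$ is a peeling if and only if, for all factors, Gram--Schmidt orthogonalization
of the columns of $\bm A_\J$ in that order produces only Kronecker vectors. In that case these
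vectors are the $\bm q_\al$, and the following two-step sampler is exact:
\begin{enumerate}
\item Draw $\al$ uniformly from $\J$.
\item Independently for each $d$, draw $I^{(d)}=m$ with probability $\bm q^{(d)}_\al(m)^2$.
\end{enumerate}
It costs $\Oh(D)$ per row after $\Oh(D^2N+\sum_dL_dM_dN_d)$ preprocessing.
\end{theorem}

For a lower set we have $L_d\le N_d$, and the sorting step that costs $\Oh(D^2N)$ is not
needed. This recovers \cite[Theorem~3.2]{MXCBDN} together with its costs.

The second algorithm uses no orthonormal basis of $V_\J$. It starts from a random column index
and converts it into a row index one coordinate at a time. Once coordinate $e$ is converted,
it holds a row index $I^{(e)}$ and a threshold $u_e$.

\begin{algorithm}[ht]
\caption{Exact leverage score sampling for a box-ample set.}\label{alg}
\KwIn{The set $\J$, its inclusion-maximal boxes, and the tables $t_d(\cdot,S)$ for their sides.}
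\KwOut{A row index $\bm I=(I^{(1)},\dots,I^{(D)})$.}
Draw $\al$ uniformly from $\J$\;
\For{$d=1,\dots,D$}{
  Among the maximal boxes $B$ with $u_e<t_e(I^{(e)},B_e)$ for all $e<d$ and
  $\alpha_e\in B_e$ for all $e>d$, take one with $|B_d|$ largest, and set $S=B_d$\;
  Draw $I^{(d)}=m$ with probability $t_d(m,S)/|S|$\;
  Draw $u_d$ uniformly from $[0,t_d(I^{(d)},S))$\;
}
\end{algorithm}

Algorithm~\ref{alg} is well defined for every $\J$, because the box chosen at one step is
eligible at the next. Our main theorem says exactly when it is correct.

\begin{theorem}[Sampling on Box-Ample Subsets]\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\J$ is box-ample.
\item[(b)] For all factors and all rows $\bm m$,
\begin{equation}\label{eq:volume}
  \tau_{\bm m}(\bm A_\J)=\operatorname{vol}\Bigg(\bigcup_{\text{boxes }B\subseteq\J}\
  \prod_{d=1}^D\big[0,t_d(m_d,B_d)\big)\Bigg).
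\end{equation}
\item[(c)] For all factors, the output of Algorithm~\ref{alg} has the leverage distribution of
$\bm A_\J$.
\item[(d)] For every $d$ and every choice of the other factors, the joint law of
$(I^{(e)})_{e\ne d}$ under the leverage distribution does not depend on $\bm A^{(d)}$.
\end{enumerate}
If these hold, then $\J$ has $\kappa\le N$ maximal boxes. Algorithm~\ref{alg} then costs
$\Oh(D\kappa)$ per row, after $\Oh(D^3N+DN^2+\sum_ds_dM_dN_d^2)$ preprocessing, where
$s_d\le\kappa$ is the number of distinct $d$th sides of maximal boxes.
\end{theorem}

The existence of an exact two-step sampler clearly implies (d). Hence \emph{a set that is not
box-ample has no exact two-step sampler}, whatever computation is allowed. It also follows
that peelable sets are box-ample.

Outside the box-ample class the factors must therefore interact. The next theorem shows that
the interaction is cheap when few indices are responsible for it.

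\begin{theorem}[Sampling on Arbitrary Subsets]\label{thm:holes}
Let $\J$ be arbitrary, and let $\K\supseteq\J$ be given with a peeling. Put
$h=|\K\setminus\J|$ and $\bar N=N+h$. Independent samples from the exact leverage distribution
of $\bm A_\J$ can be drawn at an expected cost of
\[
  \Oh\big(D(1+h\log^2\bar N)\big)
\]
each. The preprocessing is that of Theorem~\ref{thm:peel} for $\K$, plus
$\Oh((D+h)\bar N^2+h^2\bar N\log\bar N)$ operations. If $\K$ is a lower set in lexicographic
order, the term $(D+h)\bar N^2$ can be replaced by $Dh\bar N$.
\end{theorem}

The structure needed by the first two samplers can be computed from $\J$ alone in the
following cases.

\begin{proposition}[Finding the Structure]\label{prop:find}
\leavevmode
\begin{enumerate}
\item[(i)] In $\Oh(D^3N+DN^2)$ operations one can decide whether $\J$ is box-ample and, if so,
list its maximal boxes. They correspond bijectively to the maximal elements of $\Lambda(\J)$.
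\item[(ii)] In $\Oh(D^2N)$ operations one can decide whether $\J$ is nested and, if so, find a
peeling. At the same cost one can find coordinatewise permutations that make $\J$ lower, if
they exist.
\end{enumerate}
\end{proposition}

\subsection{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:peel}]
Suppose that $\prec$ is a peeling, and let $B(\al)=\prod_d(C_d(\al)\cup\{\alpha_d\})$. We claim
that
\begin{equation}\label{eq:corner}
  \ga\in B(\al)\quad\Longrightarrow\quad \ga\in\J\text{ and }\ga\preceq\al .
\end{equation}
We use induction on the size of $E=\{d:\gamma_d\ne\alpha_d\}$, for all $\al$ at once. For
$|E|\le1$ the claim is the definition of $C_d(\al)$.

Let $|E|\ge2$. By induction, the points $\bm\delta^e=\ga[e\to\alpha_e]$, $e\in E$, lie in $\J$
and precede $\al$. Let $\bm\delta^e$ be the last of them. For $f\in E\setminus\{e\}$, the
points $\bm\delta^f\prec\bm\delta^e$ differ only in coordinates $e$ and $f$. The peeling
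condition gives $\gamma_e\in C_e(\bm\delta^e)$ or $\alpha_f\in C_f(\bm\delta^e)$. If the second
alternative held for every $f$, then $\al$ would lie in $B(\bm\delta^e)$. Since $\al$ and
$\bm\delta^e$ differ in $|E|-1$ coordinates, induction would give $\al\preceq\bm\delta^e$, which
is false. So $\gamma_e\in C_e(\bm\delta^e)$. This says that $\ga\in\J$ and
$\ga\prec\bm\delta^e\prec\al$, proving \eqref{eq:corner}.

The unit vector $\bm q_\al$ lies in $V_{B(\al)}$. By \eqref{eq:corner} it lies in the span of
the $\bm a_\be$ with $\be\preceq\al$. If $\be\prec\al$, then $\beta_d\in C_d(\al)$ for some
$d$, so $\bm q^{(d)}_\al\perp\bm a^{(d)}_{\beta_d}$ and $\bm q_\al\perp\bm a_\be$. Also
$\langle\bm q_\al,\bm a_\al\rangle>0$. Thus $\bm q_\al$ is the Gram--Schmidt vector at $\al$,
and the sampler is exact by \eqref{eq:mixture}.

For the converse, choose factors whose Gram matrices are Hilbert matrices. All minors of these
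are nonzero. Suppose the Gram--Schmidt vector at $\al$ is $\bm x=\bigotimes_d\bm x_d$. Each
$\bm x_d$ lies in the range of $\bm A^{(d)}$, so we can write
$\bm x_d=\sum_{i\in B_d}y_{d,i}\bm a^{(d)}_i$ with all $y_{d,i}\neq0$. The expansion of $\bm x$
in the vectors $\bm a_\be$ has support $\prod_dB_d$. This box therefore contains $\al$ and
otherwise only predecessors of $\al$, whence $B_d\setminus\{\alpha_d\}\subseteq C_d(\al)$.

Since $\langle\bm x,\bm a_\al\rangle\ne0$, no $\bm x_e$ is orthogonal to
$\bm a^{(e)}_{\alpha_e}$. From $\bm x\perp\bm a_{\al[d\to i]}$ we get
$\bm x_d\perp\bm a^{(d)}_i$ for $i\in B_d\setminus\{\alpha_d\}$. If also
$\bm x_d\perp\bm a^{(d)}_k$ for some $k\notin B_d$, the Gram minor with rows
$(B_d\setminus\{\alpha_d\})\cup\{k\}$ and columns $B_d$ would vanish. Now let $\be\prec\al$.
Then $\bm x\perp\bm a_\be$, so $\bm x_d\perp\bm a^{(d)}_{\beta_d}$ for some $d$. This forces
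$\beta_d\in B_d\setminus\{\alpha_d\}\subseteq C_d(\al)$, and the order is a peeling.

As for the cost, radix sorting finds all fibers in $\Oh(D^2N)$ operations. Store the words for
coordinate $d$ in a prefix tree. Each of its $L_d$ nodes requires one Gram--Schmidt step
against its ancestors and one alias table, at cost $\Oh(M_dN_d)$. A sample takes $D+1$ draws.
\end{proof}

To prove Theorem~\ref{thm:main}, we compare different ways of drawing the same family of boxes.
A \emph{realization} of coordinate $d$ is a finite measure space $(X_d,\mu_d)$ together with
measurable sets $R_d(S)$, $S\subseteq[N_d]$, such that $R_d(\emptyset)=\emptyset$ and
\[
  S\subseteq T\ \Longrightarrow\ R_d(S)\subseteq R_d(T),\qquad \mu_d(R_d(S))=|S| .
\]
An \emph{upset} is a family of nonempty subsets of $[N_d]$ that is closed under taking
supersets. We use four realizations.
\begin{itemize}
\item \emph{Identity:} $X_d=[N_d]$ with counting measure, and $R_d(S)=S$.
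\item \emph{Compressed:} $X_d=[N_d]$ with counting measure, and $R_d(S)=[|S|]$.
\item \emph{Leverage:} $X_d=[M_d]\times[0,1)$ with counting measure times Lebesgue measure, and
$R_d(S)=\{(m,u):u<t_d(m,S)\}$.
\item \emph{Universal:} $X_d$ is the set of nonempty upsets, $R_d(S)=\{\U:S\in\U\}$, and every
point has positive mass.
\end{itemize}
The last of these needs a measure. The function $g(S)=|S|-|R_d(S)|/|X_d|$ is nondecreasing and
$g(\emptyset)=0$, so $\{S:g(S)>u\}$ is an upset for each $u\ge0$. Give $\U$ the mass $1/|X_d|$
plus the length of the set of $u\geq 0$ for which this upset equals $\U$. Then
$\mu_d(R_d(S))=|R_d(S)|/|X_d|+g(S)=|S|$, as required.

Given a realization of each coordinate and a family $\mathcal F$ of boxes, let $\mu$ be the
product measure and let
\[
  \Omega(\mathcal F)=\bigcup_{B\in\mathcal F}\prod_dR_d(B_d).
\]
We write $\Omega$ when $\mathcal F$ consists of all boxes in $\J$. The maximal boxes give the
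same union. A box $B$ is \emph{active} at $\bm x_{-d}$ if $x_e\in R_e(B_e)$ for all $e\ne d$.

\begin{lemma}\label{lem:vol}
Replacing the realization of one coordinate by the compressed one cannot increase
$\mu(\Omega(\mathcal F))$, and replacing it by the identity cannot decrease it. In particular,
\[
  |\Lambda(\J)|\le\mu(\Omega)\le N .
\]
If $\J$ is box-ample, then $\mu(\Omega)=N$. Moreover, for each $d$ and almost every
$\bm x_{-d}$ at which some box in $\J$ is active, one of the $d$th sides of the active boxes
contains all the others.
\end{lemma}

\begin{proof}
The section of $\Omega(\mathcal F)$ over $\bm x_{-d}$ is the union of the sets $R_d(B_d)$ over
the active boxes. By monotonicity,
\begin{equation}\label{eq:section}
  \max_{B\text{ active}}|B_d|\ \le\ \mu_d\Big(\bigcup_{B\text{ active}}R_d(B_d)\Big)\ \le\
  \Big|\bigcup_{B\text{ active}}B_d\Big| .
\end{equation}
The compressed realization attains the left side and the identity attains the right side.
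Integration over $\bm x_{-d}$ proves the first assertion. We have $\Omega=\Lambda(\J)$ when all
realizations are compressed, and $\Omega=\J$ when all are identities. This gives the two bounds.

If $\J$ is box-ample, the bounds coincide. The outer terms of \eqref{eq:section} then have the
same integral, so they agree almost everywhere.
\end{proof}

For box-ample $\J$, denote this largest side by $S_d(\bm x_{-d})$, and set it to $\emptyset$ if
no box is active. For almost every $\bm x_{-d}$,
\begin{equation}\label{eq:single}
  \{x_d:\bm x\in\Omega\}=R_d\big(S_d(\bm x_{-d})\big).
\end{equation}
The set $S_d(\bm x_{-d})$ does not depend on the realization of coordinate $d$. We now turn this
fact into an identity between projectors. It takes the place of the orthonormal basis used for
lower sets.

\begin{proposition}\label{prop:proj}
Let $\J$ be box-ample. For upsets $\U_1,\dots,\U_D$, let $\Phi(\U_1,\dots,\U_D)$ be $1$ if some
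box $B\subseteq\J$ has $B_d\in\U_d$ for all $d$, and $0$ otherwise. There are numbers $c_B$,
depending only on $\J$, such that
\begin{equation}\label{eq:phi}
  \Phi(\U_1,\dots,\U_D)=\sum_{B\subseteq\J}c_B\prod_{d=1}^D\one[B_d\in\U_d]
\end{equation}
for all upsets, and
\begin{equation}\label{eq:proj}
  \bm P_\J=\sum_{B\subseteq\J}c_B\bigotimes_{d=1}^D\bm P^{(d)}_{B_d}
\end{equation}
for all factors.
\end{proposition}

\begin{proof}
Use the universal realization in every coordinate, so that $\Phi$ is the indicator of $\Omega$.
All points have positive mass, so \eqref{eq:single} holds everywhere. Hence, as a function of
its $d$th argument alone, $\Phi$ lies in
$W_d=\operatorname{span}\{\one_{R_d(S)}:S\ne\emptyset\}$. It is therefore fixed by a projection
onto $W_d$ acting in that argument. As this holds for each $d$, we have
$\Phi\in\bigotimes_dW_d$.

This gives an expansion of the form \eqref{eq:phi}, with the sum over all boxes. Evaluating it
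at $\U_d=\{S:S\supseteq B_d\}$ yields
\[
  \sum_{B'\supseteq B}c_{B'}=\one[B\subseteq\J].
\]
By downward induction on $B$, we get $c_B=0$ whenever $B\not\subseteq\J$. Both sides of
\eqref{eq:phi} vanish if some $\U_d$ is empty, so \eqref{eq:phi} holds for all upsets.

Let $\bm\Pi$ be the right side of \eqref{eq:proj}. It is symmetric and its range lies in $V_\J$,
so it vanishes on $V_\J^\perp$. It remains to show that $\bm\Pi\bm a_\al=\bm a_\al$ for
$\al\in\J$.

Fix $d$, put $i=\alpha_d$, and consider $\bm g(S)=\bm P^{(d)}_S\bm a^{(d)}_i$ for nonempty $S$.
Since $\bm g(S)=\bm a^{(d)}_i$ when $i\in S$,
\[
  \bm g(S)=\bm a^{(d)}_i+\sum_{T\ne\emptyset,\ i\notin T}\one[S=T]\,\big(\bm g(T)-\bm a^{(d)}_i\big).
\]
The constant $1$ is the indicator of the upset of all nonempty sets. For $T$ as in the sum,
$\one[S=T]$ is the difference of the indicators of the upsets
$\U_T=\{S:i\in S\text{ or }S\supseteq T\}$ and $\U_T\setminus\{T\}$. All these upsets have
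$\{i\}$ as a member. Thus there are vectors $\bm w_d(\U)$ such that
\[
  \bm P^{(d)}_S\bm a^{(d)}_{\alpha_d}=\sum_{\U\ni\{\alpha_d\}}\one[S\in\U]\,\bm w_d(\U)
  \quad\text{for all }S\neq\emptyset .
\]
Taking $S=\{\alpha_d\}$ shows that the vectors $\bm w_d(\U)$ sum to $\bm a^{(d)}_{\alpha_d}$.
By multilinearity and \eqref{eq:phi},
\[
  \bm\Pi\bm a_\al=\sum_{\U_1\ni\{\alpha_1\}}\cdots\sum_{\U_D\ni\{\alpha_D\}}
  \Phi(\U_1,\dots,\U_D)\bigotimes_d\bm w_d(\U_d).
\]
The box $\{\al\}\subseteq\J$ shows that $\Phi=1$ in every term. The sum therefore factors and
equals $\bm a_\al$.
\end{proof}

For the converse part of Theorem~\ref{thm:main}, we let two columns of a factor collide. For
$i\ne j$ in $[N_d]$, the \emph{shift} $\sigma=\sigma_{d,i,j}$ acts on an index set $H$ by
replacing the slice $H_{d,i}$ with $H_{d,i}\cup H_{d,j}$ and the slice $H_{d,j}$ with
$H_{d,i}\cap H_{d,j}$. Shifts preserve cardinality.

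\begin{lemma}\label{lem:shift}
Let $\bm P^\epsilon_H$ be the projector for $H$ after the column $\bm a^{(d)}_j$ is replaced by
$\bm a^{(d)}_i+\epsilon\bm a^{(d)}_j$, where $\epsilon\ne0$. Then
$\bm P^\epsilon_H\to\bm P_{\sigma H}$ as $\epsilon\to0$.
\end{lemma}

\begin{proof}
The modified factor has full column rank. The span of the columns in a $d$-fiber is unchanged
unless the fiber contains $j$ but not $i$. In that case its modified column converges to the
column with $i$ in place of $j$. So the modified space has a basis that converges to the
linearly independent family $\{\bm a_\al:\al\in\sigma H\}$, and the projectors converge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(a)$\Rightarrow$(b).} For $\bm u\in[0,1)^D$, apply \eqref{eq:phi} to the upsets
$\U_d=\{S:t_d(m_d,S)>u_d\}$, and integrate over $\bm u$. The left side becomes the volume in
\eqref{eq:volume}. The right side becomes $\sum_Bc_B\prod_dt_d(m_d,B_d)$, which equals
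$\tau_{\bm m}(\bm A_\J)$ by \eqref{eq:proj}.

\smallskip
\emph{(a)$\Rightarrow$(c).} Let $\Omega_d$ be the set $\Omega$ formed with the leverage
realization in coordinates $1,\dots,d$ and the identity in the rest. We show that after step $d$
the state
\[
  \bm x=\big((I^{(1)},u_1),\dots,(I^{(d)},u_d),\alpha_{d+1},\dots,\alpha_D\big)
\]
has constant density $1/N$ on $\Omega_d$. This holds for $\Omega_0=\J$.

Suppose it holds after step $d-1$. By \eqref{eq:single}, $\bm x_{-d}$ has density
$|S_d(\bm x_{-d})|/N$. Every active box lies in an active maximal box, so the algorithm almost
surely selects $S=S_d(\bm x_{-d})$. It then draws $x_d$ with density $1/|S|$ on the set $R_d(S)$
of the leverage realization. By \eqref{eq:single} again, the new state has density $1/N$ on
$\Omega_d$.

After step $D$, integrating out $\bm u$ shows that $\mathbb P[\bm I=\bm m]$ is $1/N$ times the
volume in \eqref{eq:volume}. Now apply (b).

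\smallskip
\emph{(a)$\Rightarrow$(d).} By \eqref{eq:proj},
\[
  \sum_{m_d}\tau_{\bm m}(\bm A_\J)=\sum_{B\subseteq\J}c_B\,|B_d|\prod_{e\ne d}t_e(m_e,B_e),
\]
and the right side does not involve $\bm A^{(d)}$.

\smallskip
\emph{(b)$\Rightarrow$(a) and (c)$\Rightarrow$(a).} Take the square Vandermonde factors
$\bm A^{(d)}_{mi}=(\epsilon i)^{m-1}$. Multiplying the columns indexed by $S$ on the right by
the inverse of their top $|S|\times|S|$ block gives an identity block above entries of size
$\Oh(\epsilon)$. Hence $t_d(m,S)\to\one[m\le|S|]$ as $\epsilon\to0$. The volume in
\eqref{eq:volume} then tends to $\one[\bm m\in\Lambda(\J)]$. If (b) holds, summing over $\bm m$
gives $N=|\Lambda(\J)|$.

For (c), consider the pairs $(m,u)$ such that $u<t_d(m,T)$ for some $T$ with $|T|<m$. Their
measure tends to zero. Each pair $(I^{(d)},u_d)$ is drawn with conditional density at most one,
so with probability tending to one no such pair is drawn. The final state always lies in
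$\prod_dR_d(B_d)$, where $B$ is the last box selected. Therefore
$\mathbb P[\bm I\in\Lambda(\J)]\to1$. The leverage distribution gives each row probability at
most $1/N$, so (c) implies $|\Lambda(\J)|\ge N$.

\smallskip
\emph{(d)$\Rightarrow$(a).} Every set is box-ample when $D=1$, so let $D\geq2$. Write
$\tau_{\bm m}(H)=(\bm P_H)_{\bm m\bm m}$, which is zero for $H=\emptyset$. Property (d) passes
from $\J$ to any shift of $\J$: make the substitution of Lemma~\ref{lem:shift} in both lists of
factors being compared, and let $\epsilon\to0$. We claim that (d) also implies
\begin{equation}\label{eq:shapes}
  \Lambda(\sigma\J)\subseteq\Lambda(\J)\qquad\text{for every shift }\sigma=\sigma_{d,i,j}.
\end{equation}

Take $\bm A^{(d)}$ to be the identity matrix. Then $V_\J$ is the orthogonal sum of the spaces
belonging to its $d$-slices, so
$\sum_{m_d}\tau_{\bm m}(\J)=\sum_k\tau_{\bm m_{-d}}(\J_{d,k})$. By (d) and
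Lemma~\ref{lem:shift}, this sum is the same for $\J$ and $\sigma\J$. With $F=\J_{d,i}$ and
$G=\J_{d,j}$, we obtain
\begin{equation}\label{eq:modular}
  \tau_{\bm m'}(F)+\tau_{\bm m'}(G)=\tau_{\bm m'}(F\cup G)+\tau_{\bm m'}(F\cap G)
\end{equation}
for all choices of the other $D-1$ factors and all rows $\bm m'$. By repeated use of
Lemma~\ref{lem:shift}, this identity stays valid when one composition $\rho$ of shifts is
applied to each of the four sets.

Let $B'$ be a box in the other $D-1$ coordinates, and fix $\ga\in B'$. For each $e\ne d$ in
turn, let $\rho$ apply the shifts $\sigma_{e,k,\gamma_e}$ with $k\in B'_e\setminus\{\gamma_e\}$.
The shifts in coordinate $e$ turn slice $\gamma_e$ into the intersection of the slices indexed
by $B'_e$. Thus, for any $H$, we have $\ga\in\rho H$ if and only if $B'\subseteq H$. Now take
identity factors and $\bm m'=\ga$. The shifted form of \eqref{eq:modular} reads
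\[
  \one[B'\subseteq F]+\one[B'\subseteq G]=\one[B'\subseteq F\cup G]+\one[B'\subseteq F\cap G].
\]
So every box in $F\cup G$ lies in $F$ or in $G$.

Let $B=B_d\times B'$ be a box in $\sigma\J$. If $j\in B_d$, then $B'\subseteq F\cap G$, and so
$B\subseteq\J$. The same conclusion holds if $B_d$ contains neither $i$ nor $j$. In the
remaining case, $B_d$ contains $i$ but not $j$, and $B'\subseteq F\cup G$. If $B'\subseteq F$,
then $B\subseteq\J$. If $B'\subseteq G$, replacing $i$ by $j$ in $B_d$ gives a box in $\J$ of the
same shape. This proves \eqref{eq:shapes}.

Finally, apply shifts with $i<j$ for as long as one of them changes the set. Each lowers
$\sum_\al\sum_d\alpha_d$, so the process stops. It stops at a lower set $\J^*$ with $N$
elements. By \eqref{eq:shapes}, $\J^*=\Lambda(\J^*)\subseteq\Lambda(\J)$, and $\J$ is box-ample.

\smallskip
\emph{Cost.} Proposition~\ref{prop:find}(i), whose proof uses only Lemma~\ref{lem:vol}, lists
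the maximal boxes and gives $\kappa\le N$. Each distinct side needs one QR decomposition of a
submatrix of its factor, one alias table and one membership table. During sampling, keep for
each maximal box the number of coordinates in which the state lies outside it. Initializing
these counters costs $\Oh(D\kappa)$. At step $d$, remove the contribution of $\alpha_d$, scan
the boxes whose counter is zero, and add the contribution of $(I^{(d)},u_d)$. This costs
$\Oh(\kappa)$ per step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holes}]
We may assume $h\ge1$. Let $\bm A_\K=\bm Q\bm R$ be the QR decomposition in the peeling order,
so that $\bm Q$ has the Kronecker columns \eqref{eq:q}. Let $\bm Y^\top\in\R^{h\times\bar N}$
consist of the rows of $\bm R^{-1}$ indexed by $\K\setminus\J$. Since
$\bm Q\bm w=\bm A_\K\bm R^{-1}\bm w$,
\[
  V_\J=\{\bm Q\bm w:\bm Y^\top\bm w=0\}.
\]
We construct an orthonormal basis of $\ker\bm Y^\top$ that is sparse on average, and then show
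how to sample from each basis vector.

\smallskip
\emph{The basis.} Form a binary tree on $\K$ by repeated halving, down to singletons. Its depth
is $\ell=\lceil\log_2\bar N\rceil$. For a node $v\subseteq\K$, let $\bm Y_v$ consist of the rows
of $\bm Y$ indexed by $v$, and let $r_v\le h$ be its rank. Let $Z_v$ be the space of vectors in
$\ker\bm Y^\top$ supported in $v$. It has dimension $|v|-r_v$.

If $v$ has children $v'$ and $v''$, the orthogonal sum $Z_{v'}\oplus Z_{v''}$ has codimension
$r_{v'}+r_{v''}-r_v$ in $Z_v$. This is at most $h$, because $r_v\ge r_{v'}$. Assign to $v$ an
orthonormal basis of the orthogonal complement of this sum in $Z_v$. Assign to each leaf $v$ an
orthonormal basis of $Z_v$. Together these vectors form an orthonormal basis
$\bm w_1,\dots,\bm w_N$ of $\ker\bm Y^\top$.

Let $n_k$ be the size of the node to which $\bm w_k$ is assigned. Nodes on one level are
disjoint, and $n_k\le\bar N$ for all $k$. Hence
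\begin{equation}\label{eq:sparse}
  \sum_{k:\,n_k>1}n_k\le\min(h\bar N\ell,\ N\bar N)\le\ell\min(h,N)(N+h)\le2\ell hN .
\end{equation}

\emph{Sampling from one vector.} Let $\bm w\ne0$ be any vector supported in a node $v$, and let
$\bm g=\bm Q\bm w$. We draw from $\bm g(\bm m)^2/\|\bm g\|_2^2$ recursively. At a leaf, use
step~2 of Theorem~\ref{thm:peel}. Otherwise split $\bm w=\bm w'+\bm w''$ between the children,
and put $\bm g'=\bm Q\bm w'$ and $\bm g''=\bm Q\bm w''$. Choose a child with probabilities
proportional to $\|\bm w'\|_2^2$ and $\|\bm w''\|_2^2$, and draw $\bm m$ recursively for that
child. Accept it with probability
\[
  \frac{(\bm g'(\bm m)+\bm g''(\bm m))^2}{2\,(\bm g'(\bm m)^2+\bm g''(\bm m)^2)}\le1 ,
\]
and repeat the trial upon rejection.

Since $\bm Q$ has orthonormal columns, the proposal has law
$(\bm g'(\bm m)^2+\bm g''(\bm m)^2)/\|\bm g\|_2^2$. A trial therefore returns $\bm m$ with
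probability $\bm g(\bm m)^2/(2\|\bm g\|_2^2)$. So it succeeds with probability exactly $1/2$,
and the output has the required law.

Evaluating $\bm g'(\bm m)$ and $\bm g''(\bm m)$ costs $\Oh(D|v|)$. Let $T_j$ be the supremum of
the expected cost over nodes of size at most $2^j$ and vectors supported in them. Wald's
identity gives $T_j\le2T_{j-1}+\Oh(D2^j)$, and $T_0=\Oh(D)$. Hence $T_j=\Oh(D2^j(j+1))$.

By \eqref{eq:mixture}, applying this procedure to $\bm w_k$ for a uniform $k\in[N]$ gives an
exact sample. By \eqref{eq:sparse}, its expected cost is
\[
  \Oh\Big(D+\frac{D\ell}{N}\sum_{k:\,n_k>1}n_k\Big)=\Oh(D+Dh\ell^2).
\]

\emph{Preprocessing.} Each entry of $\bm R$ is a product of $D$ inner products
$\langle\bm q^{(d)}_\al,\bm a^{(d)}_i\rangle$. These can be tabulated within the budget of
Theorem~\ref{thm:peel}. Forming $\bm R$ and solving $h$ triangular systems then costs
$\Oh((D+h)\bar N^2)$.

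If $\K$ is lower, $\bm R$ is the principal submatrix on $\K$ of $\bigotimes_d\bm R^{(d)}$, where
$\bm R^{(d)}$ is the triangular QR factor of $\bm A^{(d)}$. That Kronecker product preserves the
space of vectors supported in $\K$. So $\bm R^{-1}$ is the principal submatrix of
$\bigotimes_d(\bm R^{(d)})^{-1}$, and $\bm Y$ costs only $\Oh(Dh\bar N)$.

Finally, the vectors assigned to an internal node $v$ span the orthogonal complement of
$\operatorname{range}\bm Y_v$ in
$\operatorname{range}\bm Y_{v'}\oplus\operatorname{range}\bm Y_{v''}$. They can be computed in
$\Oh(|v|h^2)$ operations, for a total of $\Oh(h^2\bar N\ell)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:find}]
(i) To \emph{compress} a set in coordinate $d$, replace each $d$-fiber $S$ by $[|S|]$. This
preserves cardinality and costs $\Oh(DN)$ by radix sorting. Let $H$ be the result of compressing
$\J$ in all coordinates in turn, and let $H^d$ be the result when coordinate $d$ is skipped.
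For each maximal element $\la$ of $H$, let $B^\la_d$ be the $d$-fiber of $H^d$ over $\la_{-d}$,
and put $B^\la=\prod_dB^\la_d$. Accept if every $B^\la$ has shape $\la$ and lies in $\J$.
Containment can be tested by counting the elements of $\J$ in $B^\la$, so the total cost is
$\Oh(D^3N+DN^2)$.

If the test accepts, the lower set $\Lambda(\J)$ contains all maximal elements of $H$. It then
contains $H$, and $\J$ is box-ample.

Conversely, let $\J$ be box-ample. By \eqref{eq:single}, compressing a coordinate is the same as
switching its realization from the identity to the compressed one. Thus $H=\Lambda(\J)$ and
$B^\la_d=S_d(\la_{-d})$, with all other coordinates compressed. This set has $\lambda_d$
elements, by maximality of $\la$. Any box in $\J$ of shape $\la$ is active at $\la_{-d}$, so its
$d$th side equals $B^\la_d$. Hence $B^\la$ is the unique box in $\J$ of shape $\la$. It is a
maximal box, and the test accepts.

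To see that there are no other maximal boxes, let $\mathcal F=\{B^\la\}$. In the compressed
realization, $\Omega(\mathcal F)=\Lambda(\J)$ has measure $N$. By Lemma~\ref{lem:vol}, in the
universal realization $\Omega(\mathcal F)\subseteq\Omega$ also has measure $N$, so it equals
$\Omega$. For a box $B\subseteq\J$, the point $(\{S:S\supseteq B_d\})_{d\in[D]}$ lies in
$\Omega$. Its membership in $\Omega(\mathcal F)$ says that $B\subseteq B^\la$ for some $\la$.

(ii) Order a nested set by listing its $d$-slices from largest to smallest and ordering each of
them recursively. Let $\be\prec\al$, and let $d$ be the coordinate at which the recursion
separates them. At that stage the slice of $\beta_d$ contains the slice of $\alpha_d$. So
$\al[d\to\beta_d]$ lies in $\J$ and precedes $\al$, and the order is a peeling.

Fixing one coordinate of a nested set leaves a nested or empty set. This follows by induction,
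since a chain of slices remains a chain after restriction. The recursion may therefore split
along any nonconstant coordinate whose slices form a chain, without backtracking.

To test coordinate $d$, rank its slices by decreasing size. They form a chain if and only if,
for each $\al$, the rank of $\alpha_d$ is at most the size of the $d$-fiber through $\al$. Fibers
in coordinates not yet fixed are the same as in $\J$, so their sizes are computed once, in
$\Oh(D^2N)$ operations. With counting sort, each of the at most $D$ levels of the recursion
costs $\Oh(DN)$. Finally, $\J$ is a permuted lower set if and only if all $D$ coordinates pass
the test on $\J$ itself, and the ranks are then the required permutations.
\end{proof}

\section{Examples}

The following examples separate the classes above and illustrate the formula
\eqref{eq:volume}. They are exact calculations; we report no numerical experiments.

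\subsection{Index sets with order constraints}

Start from any lower set and impose any collection of constraints $\alpha_e\le\alpha_d$ with
$e<d$. In commutative algebra such sets index the generators of co-letterplace ideals
\cite{FGH}. The lexicographic order is a peeling. Indeed, if $\be\prec\al$ first differ in
coordinate $d$, then $\al[d\to\beta_d]$ satisfies all the constraints and precedes $\al$. The
fibers are intervals, so $L_d\le N_d^2$, and Theorem~\ref{thm:peel} samples in $\Oh(D)$
operations per row.

These sets can be very far from lower sets. The set
\[
  \J=\{\al:1\le\alpha_1\le\cdots\le\alpha_D\le n\}
\]
has $\binom{D+n-1}{n-1}$ elements, including $(i,\dots,i)$ for each $i\in[n]$. After any
permutations $\pi_d$, a lower set containing it has at least
\[
  \max_{i\in[n]}\prod_{d=1}^D\pi_d(i)\ \ge\ (n!)^{D/n}
\]
elements, since the maximum is at least the geometric mean. For $n=4$ and $D=30$, we have
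$N=5456$, while every permuted lower superset has more than $10^{10}$ elements.

For a check of \eqref{eq:volume}, take $n=2$ and $D=3$, and let every factor be
\begin{equation}\label{eq:factor}
  \begin{pmatrix}1&1\\0&1\end{pmatrix}.
\end{equation}
Then $t_d(m,\{1\})=\one[m=1]$, $t_d(m,\{2\})=1/2$ and $t_d(m,\{1,2\})=1$. The maximal boxes are
\[
  \{1\}\times\{1\}\times\{1,2\},\qquad\{1\}\times\{1,2\}\times\{2\},\qquad
  \{1,2\}\times\{2\}\times\{2\}.
\]
The volume is $1$ for the rows $(1,1,\ast)$, $1/2$ for the rows $(1,2,\ast)$, and $1/4$ for the
rows $(2,\ast,\ast)$. The same scores come from the orthonormal basis
$\bm e_1\otimes\bm e_1\otimes\bm e_1$, $\bm e_1\otimes\bm e_1\otimes\bm e_2$,
$\bm e_1\otimes\bm e_2\otimes\bm s$, $\bm e_2\otimes\bm s\otimes\bm s$ of $V_\J$, where
$\bm s=(\bm e_1+\bm e_2)/\sqrt2$.

\subsection{A box-ample set that is not peelable}

Using a construction of Hall, Chalopin et al.\ \cite[Theorem~4.5]{CCMW} exhibit an ample subset
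of $\{1,2\}^{12}$ with $299$ elements, none of which lies in a unique maximal box. By
\eqref{eq:corner}, the last element $\al$ of a peeling lies in the unique maximal box $B(\al)$.
So this set is not peelable. For the factors used in the proof of Theorem~\ref{thm:peel}, no
ordering of its columns gives a QR decomposition with Kronecker columns.
Algorithm~\ref{alg} is nevertheless exact for it.

\subsection{Sets that are not box-ample}

The set $\J=\{(1,1),(2,2)\}$ has two elements and only one shape. Let $\bm A^{(2)}$ be the matrix
\eqref{eq:factor}. Under the leverage distribution, $\mathbb P[I^{(2)}=1]$ is $3/4$ when
$\bm A^{(1)}$ is the identity, and $2/3$ when $\bm A^{(1)}=\bm A^{(2)}$. So condition (d) fails,
and no two-step sampler is exact.

This set is a permuted lower set with one element deleted. A single deletion can thus destroy
the two-step structure. Theorem~\ref{thm:holes} limits the damage: deleting any bounded number of
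columns from a total degree set, a hyperbolic cross or any other lower set raises the expected
cost per row to at most $\Oh(D\log^2N)$.

\section{Conclusion}

Exact leverage score sampling from Kronecker column subsets does not require a lower set. The
two-step sampler extends to peelable sets at the same cost per row. The volume formula and the
sequential sampler hold for all factors precisely when the index set is box-ample, and no
two-step sampler reaches beyond that class. For arbitrary index sets, the cost per row is
controlled by the number of elements missing from a peelable superset, with only
polylogarithmic dependence on the number of columns.

Some questions are not settled here. The number of maximal boxes can be of order $N$, and we
have not shown that every box-ample set admits a cost per row independent of $N$. We also give
no method for finding a smallest peelable superset in Theorem~\ref{thm:holes}. Finally, our
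analysis assumes exact arithmetic, and the behavior of the samplers in floating point remains
to be studied.

\end{document}
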